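\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\g}{\,|\,}
\newcommand{\Exp}[1]{\mathbb{E}\left\{ #1 \right\}}
\newcommand{\Tmax}{T_{max}}
\newcommand{\swapprob}{\mathrm{P}[\mathrm{Swap}_{(r,r+1)}]}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Replica Exchange in Inverse Problems; A Short Proof of the Communication Barrier Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replica exchange Monte Carlo samples a multi-modal posterior by swapping states between temperatures. Temperatures are chosen with the help of a theorem of Syed et al., which says that the probability of rejecting a swap equals an increment of the communication barrier, up to a cubic error. This paper gives a short, self-contained proof. Both quantities are values of one antisymmetric bilinear form, and their difference is controlled by a single first order Taylor remainder. The proof gives an explicit constant and needs two moments of the energy instead of three. Two moments are shown to be necessary. A condensed proof of the near optimality of diagonal preconditioning for Hamiltonian Monte Carlo is also included.
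\end{abstract}

\section{Introduction}
\label{section:introduction}

Solving a Bayesian inverse problem usually means drawing samples from a posterior density $p(x\g y)$. Langmore, Dikovsky, Geraedts, Norgaard and von Behren \cite{Langmore} study two obstacles to doing so with Hamiltonian Monte Carlo (HMC). One is ill-conditioning, which they treat by linear preconditioning. The other is multi-modality, which they treat by \emph{replica exchange Monte Carlo} (REMC, or \emph{parallel tempering}).

Their choice of temperatures rests on the one theorem stated in that paper, theorem 5.1, which is due to Syed, Bouchard-C\^ot\'e, Deligiannidis and Doucet \cite[theorem 2]{Syed}. It provides an increasing function $\Lambda$, the \emph{communication barrier}, such that any schedule $1=T_1<\cdots<T_R\leq\infty$ satisfies
\begin{align}
  \label{align:cubic-law}
  1-\swapprob = \Lambda(T_{r+1})-\Lambda(T_r) + O\big(\max_r|T_r^{-1}-T_{r+1}^{-1}|^3\big).
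\end{align}

The existing proof compares each side of \eqref{align:cubic-law} with a third quantity, evaluated midway between the two inverse temperatures. This takes two separate approximation results, and each needs a third moment of the energy. Our contribution is to compare the two sides directly, in one identity. Beyond elementary calculus and Cauchy--Schwarz, the argument uses only dominated convergence and Fubini's theorem. We also shorten the proof of the equilibration bound \cite[proposition 4.2]{Langmore}, the principal result of that paper on diagonal preconditioning.

See \cite{Kofke,Predescu} for the early analysis of swap probabilities. See \cite{SyedPaths} for a version of \eqref{align:cubic-law} on nonlinear annealing paths, and \cite{Surjanovic} for convergence rates in terms of $\Lambda$. The last two papers also assume third moments.

Section \ref{section:review} sets notation and reviews the earlier argument. Section \ref{subsection:proof} contains the whole proof of \eqref{align:cubic-law}, and the rest of section \ref{section:barrier} discusses its constant and its hypothesis. Section \ref{section:preconditioning}, on preconditioning, does not depend on the others.

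\section{Review of replica exchange}
\label{section:review}

\subsection{Description of tempering and swaps}

Let $\nu$ be a $\sigma$-finite measure and $V$ a real valued measurable function, the \emph{energy}. Fix the highest temperature $T_R=\Tmax\in(1,\infty]$. For inverse temperature $\beta\in J:=[1/\Tmax,1]$, the tempered density with respect to $\nu$ is
\begin{align*}
  \pi_\beta(x) := \frac{e^{-\beta V(x)}}{Z(\beta)},\qquad Z(\beta):=\int e^{-\beta V}\dd\nu .
\end{align*}
We assume $0<Z<\infty$ at the two ends of $J$. The same then holds on all of $J$, because
\begin{align}
  \label{align:envelope}
  0<e^{-\beta V}\leq w := e^{-V/\Tmax}+e^{-V},\qquad \beta\in J.
\end{align}
This covers both annealing forms of \cite{Langmore}. In \emph{likelihood tempering}, $\nu$ is the prior and $V=-\log p(y\g x)$. In \emph{posterior tempering}, $\nu$ is Lebesgue measure and $V=-\log p(x\g y)$.

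In stationarity, replicas at inverse temperatures $a<b$ hold independent states $x\sim\pi_a$ and $x'\sim\pi_b$. Their exchange is accepted with probability $\min\{1,\pi_a(x')\pi_b(x)/(\pi_a(x)\pi_b(x'))\}$. The mean rejection probability is therefore
\begin{align}
  \label{align:rejection}
  \rho(a,b) := 1-\iint\min\left\{\pi_a(x)\pi_b(x'),\ \pi_a(x')\pi_b(x)\right\},
\end{align}
and $1-\swapprob=\rho(1/T_{r+1},1/T_r)$. Double integrals are always against $\mathrm{d}\nu(x)\dd\nu(x')$, and $\|\cdot\|_1$ is the norm of $L^1(\nu)$.

With $X,X'$ independent draws from $\pi_\beta$, the local and cumulative barriers are
\begin{align}
  \label{align:barrier}
  \lambda(\beta):=\frac12\,\Exp{|V(X)-V(X')|},\qquad
  \Lambda(T):=\int_{1/T}^1\lambda(\beta)\dd\beta.
\end{align}

\subsection{Existing results}
\label{subsection:existing}

Kofke \cite{Kofke} expressed the mean swap probability through the chance that two energies are out of order; see also \cite[proposition 5.1]{Langmore}. Predescu, Predescu and Ciobanu \cite[proposition 1]{Predescu} wrote it as a quotient of two expectations under $\pi_{(a+b)/2}$. Expanding both to second order, with cubic remainders, they found
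\begin{align}
  \label{align:old-one}
  \rho(a,b)=(b-a)\,\lambda\big(\tfrac{a+b}{2}\big)+O((b-a)^3).
\end{align}
In \cite{Syed}, $|V|^3$ is assumed integrable under the two end densities. This makes $\lambda$ twice continuously differentiable, so that the midpoint rule gives
\begin{align}
  \label{align:old-two}
  \int_a^b\lambda(\beta)\dd\beta=(b-a)\,\lambda\big(\tfrac{a+b}{2}\big)+O((b-a)^3).
\end{align}
Subtracting yields \eqref{align:cubic-law}. This is the simplest earlier proof we know of.

The proof below uses neither \eqref{align:old-one} nor \eqref{align:old-two}, and never differentiates $\lambda$. It borrows two ideas. Identity \eqref{align:rho-as-B} is Kofke's formula, written with the sign kernel of the Mann--Whitney statistic \cite{MannWhitney} so that ties are allowed. The last step is the classical estimate for the area between a short arc and its chord. Both are derived in full.

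\section{Swap rejections and the communication barrier}
\label{section:barrier}

\subsection{The cubic law}
\label{subsection:proof}

Let $\mu_\beta$ and $\sigma_\beta^2$ be the mean and variance of $V$ under $\pi_\beta$.

\begin{theorem}
  \label{theorem:main}
  Suppose $V^2$ is integrable under $\pi_1$ and $\pi_{1/\Tmax}$. Then $\sigma_\beta$ is continuous on $J$, and for all $a<b$ in $J$,
  \begin{align*}
    \left|\,\rho(a,b)-\int_a^b\lambda(\beta)\dd\beta\,\right|\leq\frac{\sigma^3(b-a)^3}{3},
    \qquad \sigma:=\max_{a\leq\beta\leq b}\sigma_\beta.
  \end{align*}
  In particular \eqref{align:cubic-law} holds, with the constant $\frac13\max_J\sigma_\beta^3$ for every schedule.
\end{theorem}

\begin{proof}
  By hypothesis, $(1+V^2)w$ is $\nu$-integrable. So \eqref{align:envelope} and dominated convergence show that $Z\in C^2(J)$, with $(\log Z)'=-\mu_\beta$ and $(\log Z)''=\sigma_\beta^2$. Writing dots for derivatives in $\beta$ at fixed $x$,
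  \begin{align*}
    \dot\pi_\beta=(\mu_\beta-V)\,\pi_\beta,\qquad
    \ddot\pi_\beta=\left[(\mu_\beta-V)^2-\sigma_\beta^2\right]\pi_\beta.
  \end{align*}
  Hence $\|\dot\pi_\beta\|_1\leq\sigma$ and $\|\ddot\pi_\beta\|_1\leq2\sigma^2$ on $[a,b]$.

  For $f,g\in L^1(\nu)$, define the bilinear form
  \begin{align*}
    B(f,g):=\frac12\iint\sgn\big(V(x)-V(x')\big)\,\big[f(x)g(x')-f(x')g(x)\big].
  \end{align*}
  Clearly $B(f,f)=0$ and $|B(f,g)|\leq\|f\|_1\|g\|_1$.

  For $(f,g)=(\pi_a,\pi_b)$, the two terms in the bracket have ratio $e^{(b-a)(V(x)-V(x'))}$, so the integrand is the absolute value of the bracket. Since $\frac12|u-v|=\frac12(u+v)-\min\{u,v\}$, comparison with \eqref{align:rejection} gives
  \begin{align}
    \label{align:rho-as-B}
    B(\pi_a,\pi_b)=\rho(a,b).
  \end{align}
  For $(f,g)=(\pi_\beta,\dot\pi_\beta)$, the bracket is $(V(x)-V(x'))\,\pi_\beta(x)\pi_\beta(x')$, so
  \begin{align*}
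    B(\pi_\beta,\dot\pi_\beta)=\lambda(\beta).
  \end{align*}

  By Fubini's theorem, $\int_a^bB(\pi_a,\dot\pi_\beta)\dd\beta=B(\pi_a,\pi_b-\pi_a)=\rho(a,b)$. Together with $B(\dot\pi_\beta,\dot\pi_\beta)=0$, this gives
  \begin{align}
    \label{align:key}
    \int_a^b\lambda(\beta)\dd\beta-\rho(a,b)
    =\int_a^bB\big(\pi_\beta-\pi_a-(\beta-a)\dot\pi_\beta,\ \dot\pi_\beta\big)\dd\beta.
  \end{align}
  The first argument of $B$ is the Taylor remainder $-\int_a^\beta(s-a)\,\ddot\pi_s\dd s$, whose $L^1$ norm is at most $\sigma^2(\beta-a)^2$. So the integrand is at most $\sigma^3(\beta-a)^2$ in absolute value, and integrating proves the bound. Taking $a=1/T_{r+1}$ and $b=1/T_r$ gives \eqref{align:cubic-law}.
\end{proof}

The other properties of the barrier used in \cite{Syed} played no part in the proof, but are quickly recovered. Since $\lambda\geq0$, the function $\Lambda$ is increasing, and strictly so unless $V$ is almost everywhere constant. Next,
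\begin{align}
  \label{align:lambda-quotient}
  \lambda(\beta)=\frac{Q(\beta)}{2Z(\beta)^2},\qquad
  Q(\beta):=\iint|V(x)-V(x')|\,e^{-\beta(V(x)+V(x'))}.
\end{align}
The $k^{th}$ derivative of this integrand is bounded by $(|V(x)|+|V(x')|)^{k+1}w(x)w(x')$. Thus $\lambda\in C^1(J)$ under our hypothesis, and $\lambda\in C^2(J)$ under that of \cite{Syed}. By continuity of $\lambda$ and theorem \ref{theorem:main}, $\rho(a,b)/(b-a)\to\lambda(\beta)$ as $a,b\to\beta$. So \eqref{align:barrier} agrees with the definition of $\lambda$ in \cite{Syed} as an instantaneous rejection rate.

\subsection{Application to a Gaussian problem}

The explicit constant allows the dimension to vary. Consider posterior tempering of a Gaussian on $\mathbb{R}^N$. Under $\pi_\beta$, the energy is distributed as $\chi^2_N/(2\beta)$ plus a constant, so $\sigma_\beta=\beta^{-1}\sqrt{N/2}$. For the geometric schedule $T_{r+1}/T_r=1+c/\sqrt N$ of \cite[section 5.2.2]{Langmore}, every adjacent pair has $\sigma\cdot(b-a)=c/\sqrt2$. The error in \eqref{align:cubic-law} is then at most $c^3/(6\sqrt2)$, whatever the dimension, covariance or temperature.

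\subsection{Heavy tails and the moment assumption}

The two intermediate steps of section \ref{subsection:existing} can both fail when theorem \ref{theorem:main} applies. Take a Student prior on $\mathbb{R}$ with five degrees of freedom, $V(x)=x^2/2$, and likelihood tempering with $\Tmax=\infty$. Under the prior, $V^2$ is integrable and $V^3$ is not. In \eqref{align:lambda-quotient}, monotone convergence gives $Q''(\beta)\to\infty$ as $\beta\downarrow0$, while $Q$, $Q'$, $1/Z$, $Z'$ and $Z''$ stay bounded and $Z\to1$. Hence $\lambda''(\beta)\to\infty$. The error in \eqref{align:old-two} on $[0,h]$ is at least $(h^3/24)\inf_{(0,h]}\lambda''$, which is not $O(h^3)$. By theorem \ref{theorem:main}, \eqref{align:old-one} fails as well. The third moment is thus a cost of passing through the midpoint.

The second moment, on the other hand, cannot be removed.

\begin{proposition}
  \label{proposition:converse}
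  Suppose there are a function $F:J\to\mathbb{R}$ and a constant $c$ such that
  \begin{align*}
    |\rho(a,b)-(F(b)-F(a))|\leq c\,(b-a)^3\quad\mbox{for all $a<b$ in $J$.}
  \end{align*}
  Then $V^2$ is integrable under $\pi_1$ and $\pi_{1/\Tmax}$.
\end{proposition}
Appendix \ref{appendix:lemmas} gives the proof.

\section{Diagonal preconditioning of the posterior covariance}
\label{section:preconditioning}

For a Gaussian target with invertible covariance $C=LL^T\in\mathbb{R}^{N\times N}$, the cost of HMC is measured in \cite{Langmore} by $\kappa(L):=\|L\|_2\|L^{-1}\|_{S^4}$. Here $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_{S^4}$ is the $\ell^4$ norm of the singular values. The eigenvalues of $C$ are the squared singular values of $L$, so in terms of the Frobenius norm,
\begin{align}
  \label{align:kappa}
  \kappa(L)^2=\|C\|_2\,\|C^{-1}\|_F.
\end{align}
Let $D$ be the diagonal matrix of standard deviations, $D_{ii}=\sqrt{C_{ii}}$.

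\begin{proposition}[\cite{Langmore} proposition 4.2]
  If each row of $C$ has at most $K$ nonzero entries, then every invertible diagonal $G$ satisfies
  \begin{align*}
    \kappa(D^{-1}L)\leq\sqrt K\,\kappa(G^{-1}L).
  \end{align*}
  In particular, this always holds with $K=N$.
\end{proposition}
\begin{proof}
  The two preconditioned covariances are $P=D^{-1}CD^{-1}$ and $M=G^{-1}CG^{-1}$. The entries of $P$ are correlations, so its absolute row sums, and hence its eigenvalues, are at most $K$. Since $M_{ii}=D_{ii}^2/G_{ii}^2$,
  \begin{align*}
    |(P^{-1})_{ij}|=\sqrt{M_{ii}M_{jj}}\;|(M^{-1})_{ij}|\leq\|M\|_2\,|(M^{-1})_{ij}|.
  \end{align*}
  Therefore $\|P\|_2\|P^{-1}\|_F\leq K\|M\|_2\|M^{-1}\|_F$, which by \eqref{align:kappa} is the claim.
\end{proof}

As in \cite{Langmore}, the underlying idea is van der Sluis's \cite{vanderSluis}, and we claim only a shorter execution. Through \eqref{align:kappa}, an entrywise comparison and a row sum replace lemmas A.1--A.3 of \cite{Langmore}. The row sum also repairs a step in the proof of lemma A.2 there, which counts at most $K^2$ nonzero entries where there may be $NK$.

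\appendix

\section{Supporting lemma for the converse}
\label{appendix:lemmas}

This appendix is needed only for proposition \ref{proposition:converse}, and makes no moment assumption.

\begin{lemma}
  \label{lemma:three-temperatures}
  Let $a<a+2h$ lie in $J$, and let $V_0,V_1,V_2$ be the energies of three independent draws from $\pi_a$. Then $\Delta(h):=\rho(a,a+h)+\rho(a+h,a+2h)-\rho(a,a+2h)$ satisfies
  \begin{align*}
    \Delta(h)=\frac{Z(a)^2}{6\,Z(a+h)Z(a+2h)}\,\Exp{\prod_{i<j}\left|e^{-hV_i}-e^{-hV_j}\right|}.
  \end{align*}
\end{lemma}
\begin{proof}
  Identity \eqref{align:rho-as-B}, whose derivation used no moments, says that $\rho(a,b)$ is the mean of $\sgn(V(X)-V(X'))$ for independent $X\sim\pi_a$, $X'\sim\pi_b$. Put $q_i=e^{-hV_i}$ and
  \begin{align*}
    S=\sgn(V_0-V_1)+\sgn(V_1-V_2)+\sgn(V_2-V_0).
  \end{align*}
  Reweighting the second and third draws to $\pi_{a+h}$ and $\pi_{a+2h}$,
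  \begin{align*}
    \Delta(h)=\frac{Z(a)^2}{Z(a+h)Z(a+2h)}\,\Exp{S\,q_1q_2^2}.
  \end{align*}
  Exchanging two draws changes the sign of $S$. Averaging over the six permutations therefore replaces $q_1q_2^2$ by one sixth of the Vandermonde determinant $W=\prod_{i<j}(q_j-q_i)$. The product $SW$ is symmetric and vanishes at ties. When $V_0>V_1>V_2$ we have $S=1$ and $W>0$. Hence $SW=|W|$.
\end{proof}

\begin{proof}[Proof of proposition \ref{proposition:converse}]
  Take $a=1/\Tmax$. The increments of $F$ cancel in $\Delta(h)$, so $\Delta(h)\leq10\,c\,h^3$. By \eqref{align:envelope}, $Z$ is continuous on $J$. Dividing by $h^3$ in lemma \ref{lemma:three-temperatures} and letting $h\downarrow0$, Fatou's lemma gives
  \begin{align*}
    \Exp{|V_0-V_1|\,|V_0-V_2|\,|V_1-V_2|}\leq60\,c.
  \end{align*}
  If $V$ is almost everywhere constant there is nothing to prove. Otherwise $V_1\neq V_2$ with positive probability, so Tonelli's theorem provides numbers $v_1\neq v_2$ with $\Exp{|V_0-v_1|\,|V_0-v_2|}<\infty$. It follows that $\Exp{V_0^2}<\infty$. Replacing $(\beta,V)$ by $(-\beta,-V)$ preserves the densities and exchanges the ends of the interval, so the same argument applies to $\pi_1$.
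\end{proof}

\end{document}
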